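# A Short Proof That Bayes Tests Cannot Be Logically Consistent under Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** Can one choose loss functions whose Bayes tests agree with one another logically, whatever the prior? Silva, Esteves, Fossaluza, Izbicki and Wechsler showed that one cannot: under mild conditions, no family of strict losses yields coherence, invertibility and finite union consonance for all priors. We give a short, self-contained proof of their theorem. It writes down one prior, with weights computed from the losses, and evaluates three sums. The proof never uses invertibility, so it establishes more: coherence and finite union consonance are already incompatible, even if the losses depend on the sample.

**Keywords:** Bayes tests; coherence; consonance; impossibility theorem; loss functions

## 1. Introduction

> (...) when the hypothesis is rejected the question remains as to which components may also be rejected.
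>
> —K. R. Gabriel [1]

A report on several hypotheses is hard to interpret when its conclusions conflict, and making each test optimal does not prevent such conflicts. Suppose that three exclusive possibilities have posterior probabilities $2/5$, $1/5$ and $2/5$. Under the 0–1 loss, each of the first two is rejected, yet their union is accepted. This is a small instance of Kyburg's lottery paradox [2]. One might hope to avoid it by letting the losses vary with the hypothesis and the parameter. The central result of Silva et al. [3] (Theorem 5) says that no strict losses secure full logical consistency for all priors.

The proof in [3] relies on a theorem of Izbicki and Esteves [4], by which a consistent procedure accepts exactly one member of each finite partition. It maps the posteriors on three points to a triangle in $\mathbb{R}^3$ and shows that the triangle is not contained in a certain union of octants. This is done by examining three possible positions of a planar projection, one of which requires a further perturbation.

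Reimann et al. [5] (Lemma A.6 and Theorem 3.4) later gave a shorter argument for a related theorem on three-way tests. Their losses are constant on each hypothesis and on its complement, so each test compares a posterior probability with fixed thresholds. Using separate priors, they derive three incompatible inequalities among the thresholds for $A$, $B$ and $A\cup B$. That argument does not cover the theorem of [3], where the losses vary freely with the parameter and such thresholds need not exist.

We borrow from both works. The restriction to three parameter values, the use of differences of posterior risks, and the ideas of inspecting a $2\times2$ determinant and breaking ties with a small extra mass come from [3]. The choice of the hypotheses $A$, $B$ and $A\cup B$, setting coherence against consonance, appears in [5]. What we add is an explicit choice of weights that makes the risk differences for $A$ and $A\cup B$ exact opposites before the extra mass is added. A single prior then gives the result for arbitrary strict losses, with no partition theorem, geometry or preliminary inequalities.

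Section 2 fixes the decision-theoretic setting, and Section 3 recalls the logical requirements. Section 4 states the results and illustrates them. Section 5 contains closing remarks. The proofs are collected in the Appendix.

## 2. Bayesian Testing Schemes

The setting is that of [3]. The hypotheses are the members of a $\sigma$-field $\sigma(\Theta)$ on the parameter space $\Theta$. The sample space is $\mathcal{X}$, and $\ell_x(\theta)$ is the likelihood of $\theta$ at $x\in\mathcal{X}$. For a prior $\pi$, the posterior $\pi_x$ is given by Bayes' formula, $\pi_x(d\theta)\propto\ell_x(\theta)\,\pi(d\theta)$, whenever the normalizing constant is positive and finite.

**Definition 1.** (Testing scheme) *A testing scheme (TS) is a family $\varphi=(\varphi_H)_{H\in\sigma(\Theta)}$ of measurable functions $\varphi_H:\mathcal{X}\to\{0,1\}$. It rejects $H$ at $x$ if $\varphi_H(x)=1$ and accepts $H$ at $x$ otherwise.*

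**Definition 2.** (Strict loss) *A strict loss for testing $H$ is a measurable function $L_H:\{0,1\}\times\Theta\to\mathbb{R}$ such that*

$$L_H(0,\theta)<L_H(1,\theta)\ \text{ for }\theta\in H,\qquad L_H(0,\theta)>L_H(1,\theta)\ \text{ for }\theta\notin H. \tag{1}$$

**Definition 3.** (Generated TS) *A TS is generated by $(L_H)_{H\in\sigma(\Theta)}$ with respect to $\pi$ if every decision $\varphi_H(x)$ minimizes the posterior expected loss. That is, $H$ is rejected at $x$ if*

$$\int_\Theta\,[L_H(0,\theta)-L_H(1,\theta)]\,\pi_x(d\theta) \tag{2}$$

*is positive, and accepted if it is negative.*

When (2) vanishes, either decision is allowed. The choice may depend on the hypothesis, the sample and the prior.

## 3. The Three Desiderata

The requirements below are those studied in [3,4]. The first goes back to Gabriel [1].

**Definition 4.** (Coherence) *A TS is coherent if, at every $x$, it accepts each hypothesis that contains an accepted hypothesis.*

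**Definition 5.** (Invertibility) *A TS is invertible if, at every $x$ and for every hypothesis $H$, it accepts exactly one of $H$ and $H^c$.*

**Definition 6.** (Finite union consonance) *A TS is finitely union consonant if, at every $x$, it rejects each finite union of rejected hypotheses.*

Strict losses can secure the first two requirements together for all priors, as observed in [3]. On a finite parameter space, they can also secure the third.

**Example 1.** (Coherence with invertibility) Use the 0–1 losses and fix $\theta_0\in\Theta$. Accept $H$ exactly when either $\pi_x(H)>1/2$, or $\pi_x(H)=1/2$ and $\theta_0\in H$. This condition is preserved when $H$ is enlarged, and it holds for exactly one of $H$ and $H^c$.

**Example 2.** (Consonance alone) Let $|\Theta|=n<\infty$ and $t_H=2^{|H|-n-1}$. Take

$$L_H(0,\theta)=t_H\,\mathbb{I}(\theta\notin H),\qquad L_H(1,\theta)=(1-t_H)\,\mathbb{I}(\theta\in H).$$

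Then (2) equals $t_H-\pi_x(H)$, so we may reject $H$ exactly when $\pi_x(H)\le t_H$. Suppose that $H$ and $K$ are rejected. If one contains the other, their union is rejected. Otherwise, the union is strictly larger than both, and

$$\pi_x(H\cup K)\le t_H+t_K\le t_{H\cup K},$$

so it is again rejected. Induction extends this to all finite unions.

## 4. Putting the Desiderata Together

Our main statement identifies the hypotheses and the sample point at which consistency fails.

**Theorem 1.** *Let $A,B\in\sigma(\Theta)$ be disjoint. Suppose that $\theta_1\in A$, $\theta_2\in B$, $\theta_3\in(A\cup B)^c$ and $x\in\mathcal{X}$ satisfy $\ell_x(\theta_i)>0$ for $i=1,2,3$. For every family of strict losses, there is a prior with respect to which every generated TS does one of the following at $x$:*

*(i) it rejects $A$ and $B$ but accepts $A\cup B$, violating finite union consonance;*

*(ii) it accepts $A$ but rejects $A\cup B$, violating coherence.*

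The impossibility theorem follows at once, with its original assumptions.

**Corollary 1.** (Silva et al. [3], Theorem 5) *Suppose that $\Theta$ can be partitioned into three nonempty measurable sets, and that any three points of $\Theta$ have positive likelihood at some common sample point. Then no family of strict losses generates, for each prior, a TS that is coherent, invertible and finitely union consonant.*

Both alternatives in Theorem 1 occur.

**Example 3.** Let $\Theta=\{\theta_1,\theta_2,\theta_3\}$, $A=\{\theta_1\}$ and $B=\{\theta_2\}$, and let the likelihood at $x$ be a positive constant. Under the 0–1 losses, the prior proportional to $(2,1,2)$ gives alternative (i), as in the Introduction. If the loss for wrongly rejecting $A$ is raised to $3$, the prior proportional to $(2,1,4)$ gives alternative (ii). Both priors are instances of formula (3) in the Appendix.

The same construction settles the remaining pair of requirements.

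**Corollary 2.** *Under the assumptions of Theorem 1, no family of strict losses generates, for each prior, a TS that is invertible and finitely union consonant.*

Thus, under these assumptions, coherence with invertibility is the only pair that strict losses can guarantee for all priors.

The proof of Theorem 1 looks at only one sample point. It therefore applies unchanged to losses that also depend on the sample, provided that (1) holds at that point. There is no conflict with the positive results of [3] (Theorem 7(a)) and [5] (Theorem 4.2), since the losses constructed there also depend on the prior.

## 5. Conclusions

The conflict between Bayesian optimality and logical consistency has an elementary source. Once $B$ is rejected, coherence and consonance require the same decision on $A$ as on $A\cup B$. For any strict losses, however, one can write down a prior that rejects $B$ and forces opposite decisions on those two hypotheses.

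Neither strictness nor the partition into three sets can be dropped. Identically zero losses make every TS optimal, and on a two-point parameter space the TS of Example 1 meets all three requirements. Within the scope of Theorem 1, a decision-maker who wants coherent and consonant Bayes tests from strict losses must either restrict the prior or let the losses depend on it.

## Appendix

### A. Proof of Theorem 1

For $H=A$, $B$ and $A\cup B$, denote the number

$$\ell_x(\theta_i)\,[L_H(0,\theta_i)-L_H(1,\theta_i)]$$

by $a_i$, $b_i$ and $u_i$, respectively. By (1), the vectors $a,b,u\in\mathbb{R}^3$ have the strict signs

$$a:(-,+,+),\qquad b:(+,-,+),\qquad u:(-,-,+).$$

For $\varepsilon>0$, take as prior the mixture of point masses at $\theta_1,\theta_2,\theta_3$ with weights proportional to

$$w=(\,a_3+u_3,\ \ \varepsilon,\ \ -a_1-u_1\,). \tag{3}$$

All three weights are positive. Put $c=a_1u_3-a_3u_1$. By Bayes' formula, the values of (2) for $A$, $A\cup B$ and $B$, multiplied by the positive constant $\sum_i w_i\ell_x(\theta_i)$, are

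$$w\cdot a=c+\varepsilon a_2,\qquad w\cdot u=-c+\varepsilon u_2,\qquad w\cdot b=(w_1b_1+w_3b_3)+\varepsilon b_2 .$$

Neither $c$ nor the positive number $w_1b_1+w_3b_3$ depends on $\varepsilon$.

If $c\ge0$, then $w\cdot a>0>w\cdot u$, and $w\cdot b>0$ for small $\varepsilon$. This gives (i).

If $c<0$, then $w\cdot a<0<w\cdot u$ for small $\varepsilon$. This gives (ii).

These inequalities are strict, so every generated TS makes the stated decisions, however it breaks ties. $\square$

### B. Proof of Corollary 1

Let $A,B,C$ be the three sets of the partition, and pick $\theta_1\in A$, $\theta_2\in B$ and $\theta_3\in C$. Apply Theorem 1 at a sample point where all three have positive likelihood. $\square$

### C. Proof of Corollary 2

Take the prior (3) with $\varepsilon$ as in Appendix A, and let $\varphi$ be an invertible generated TS. In case (i), consonance fails. In case (ii), both $A^c$ and $A\cup B$ are rejected at $x$. Their union is $\Theta$, which is accepted because (1) makes (2) negative for $H=\Theta$. Hence consonance fails again. $\square$
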